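# Trading Look-Ahead for Delayed States on a State-Dependent MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum capacity of a two-user state-dependent multiaccess channel with degraded message sets. The encoder that has both messages sees the states $\ell$ symbols ahead, and the other encoder sees them strictly causally. For $\ell=0$ and $\ell=\infty$, the strictly causal knowledge is known not to increase the sum capacity. We show that for $0<\ell<\infty$ it can, through codes in which the decoder does not recover the second encoder's codeword. First, to every finite-alphabet Gel'fand–Pinsker channel we attach a component for the second encoder, built from the channel's optimal test channel. On the resulting multiaccess channel, one symbol of look-ahead attains the noncausal sum capacity exactly. If the second codeword must be decoded, the entire look-ahead loss of the original channel returns. In a binary example, no finite look-ahead then suffices. Second, we treat the Gaussian channel under an explicit condition that holds whenever the state is strong enough. A new coding scheme reduces the loss from the noncausal sum capacity to $O(1/\ell)$. If the second codeword must be decoded, or if the second encoder ignores the states, the loss is asymptotically $(\log\ell)/(2\ell)$.

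## I. Introduction

Past states of a memoryless channel say nothing about its future, yet they can enlarge the capacity region of a multiaccess channel (MAC). Lapidoth and Steinberg [3] showed this by letting the encoders describe old states to the decoder with Wyner–Ziv binning. Li, Simeone and Yener [4] used noisy network coding instead. Zaidi, Piantanida and Shamai [1], [2] found the capacity region when one encoder has both messages and knows the states noncausally, while the other has the common message and knows the states strictly causally. Their model extends that of Somekh-Baruch, Shamai and Verdú [5], and versions with causal or delayed states at both encoders are studied in [6].

Three conclusions emerge from [1], [2].

1. The delayed states do not increase the common-message capacity.
2. In the Gaussian case they do not enlarge the capacity region at all.
3. Requiring the decoder to recover the compression indices costs nothing.

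The third agrees with findings for other networks [7], [8].

These conclusions assume that the informed encoder sees the entire future. In this paper it sees only the next $\ell$ states, and we show that each conclusion can then fail. Theorem 1 gives exact sum capacities for a class of MACs built from an arbitrary finite-alphabet Gel'fand–Pinsker channel. In this class, delayed states replace all but one symbol of the look-ahead, provided that Encoder 2's codeword is left undecoded. Theorem 2 proves a separation for the Gaussian MAC of [2] itself, under the condition (4) below and for all large $\ell$. In both schemes, Encoder 1 uses future states as the randomness with which it quantizes the present ones. Encoder 2, which by then knows the quantized states, transmits so that this randomness costs little or no rate.

Limited look-ahead for a single user was studied by Erez, Shamai and Zamir [11], whose lattice strategies lose $O((\log\ell)/\ell)$ on the dirty-paper channel, and by Weissman and El Gamal [12], who gave a multi-letter capacity formula. The closest recent result that we know is [13]. It shows that output feedback can increase single-user capacity when the look-ahead is one symbol. Our model has no feedback.

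Several of our tools come from elsewhere. Poisson codebooks are used as in [14]. Recovering the randomness spent on sampling a codeword is the bits-back idea [15]. Our update of a list of candidate codewords is related to posterior matching [16] and stochastic localization [17]. The converses use conditioning in the style of causal source coding [18], together with the anti-concentration effect behind the $\frac12\log n$ redundancy of channel synthesis [19].

## II. System Model and Definitions

A memoryless MAC $P_{Y|X_1,X_2,S}$ is governed by i.i.d. states unknown to the decoder. The messages $W_c$ and $W_1$ are independent and uniform, and $W=(W_c,W_1)$. Logarithms are natural. Conditional divergences are averaged over the conditioning variables, and boldface denotes sequences of length $n$.

**Definition 1.** A code with look-ahead $\ell$ has encoders
$$X_{1,i}=\phi_{1,i}(W_c,W_1,S^{\min(i+\ell,n)}),\qquad X_{2,i}=\phi_{2,i}(W_c,S^{i-1}),$$
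and a decoder that estimates $W$ from $\mathbf Y$. Cost constraints are averaged over time, messages and states. Each input alphabet has a letter of zero cost.

**Definition 2.** Let $C_\ell$ be the supremum of the sum rates $R_c+R_1$ achievable with vanishing error probability. Let $C^{\rm u}_\ell$ be the supremum under *unique decoding*: $\mathbf X_2$ takes $e^{O(n)}$ values, and the decoder must also recover it with vanishing error probability. Let $C^0_\ell$ be the supremum when Encoder 2 ignores the states.

Clearly $C^0_\ell\le C^{\rm u}_\ell\le C_\ell$. Each is also a common-message capacity, since $W_1$ can be given to Encoder 2. Both Wyner–Ziv schemes in [1] decode the cell index that selects Encoder 2's codeword, so they are of the second type.

The three capacities coincide for $\ell=\infty$ [2]. They also coincide for $\ell=0$, by Shannon's converse [9]: we have $I(W;\mathbf Y)\le\sum_iI(W,S^{i-1};Y_i)$, and $(W,S^{i-1})$ can be replaced by a codeword letter.

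We use three elementary tools.

*Coding over strategies.* Suppose that a random variable $\Omega$, independent of the states, selects admissible encoding maps for $n_0$ channel uses, and that the cost constraints hold on average. Then the rate $I(\Omega;Y^{n_0})/n_0$ is achievable. This is the coding theorem for the memoryless channel from $\Omega$ to $Y^{n_0}$. An arbitrarily small fraction of zero-cost letters absorbs the slack in the costs.

*Windows.* Divide the block into $m=\lfloor n/(k+\ell)\rfloor$ consecutive windows. Window $j$ consists of a core $J_j$ of $k$ symbols followed by a guard $J_j'$ of $\ell$ symbols. Let $F_j$ denote the states before $J_j$ together with those on $J'_j$. Given $(W,F_j)$, both inputs on $J_j$ are functions of $S_{J_j}$. If $R$ is a product law given a variable $O$, the chain rule in the order $J_1',J_1,J_2',J_2,\dots$ gives
$$D(P_{\mathbf S|O}\|R)\ \ge\ \sum_{j=1}^m D(P_{S_{J_j}|O,F_j}\|R_{J_j}).\tag{1}$$

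**Lemma 1.** Let $P$ and $R$ be probability laws.

(a) The variable $\Lambda=\log(dP/dR)$ satisfies $E_P|\Lambda|\le D(P\|R)+1$.

(b) If $R(|\Xi|\le w)\le(1+w)/\theta$ for all $w\ge0$, then
$$D(P\|R)\ge\log(\theta/2)-2\log(1+E_P|\Xi|).$$

*Proof.* For (a), $E_P\Lambda^-=E_R[e^\Lambda\Lambda^-]\le1/e$. For (b), put $f=(1+|\Xi|)^{-2}$. Then
$$E_Rf=\int_0^\infty2(1+w)^{-3}R(|\Xi|\le w)\,dw\le2/\theta.$$
Apply $D(P\|R)\ge E_P\log f-\log E_Rf$ and Jensen's inequality. ∎

## III. Discrete Memoryless Case

### A. One Symbol of Look-Ahead Is Enough

Let $P_{Y^a|X_1,S^a}$ be any finite-alphabet channel with i.i.d. states, possibly with a cost constraint. Let $C^a_\ell$ be its single-user capacity with look-ahead $\ell$. By [10],
$$C^a_\infty=\max\,[I(U;Y^a)-I(U;S^a)],$$
where the maximum is over $P_{U|S^a}$ and maps $X_1=x(U,S^a)$ that meet the constraint. Fix a maximizer, give $\mathcal U$ any abelian group structure, and put $g(s)=H(U|S^a=s)$.

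We attach a second component. Its state $\Theta=(\Theta_s)_{s\in\mathcal S^a}$ is independent of $S^a$ and has marginals $\Theta_s\sim P_{U|S^a=s}$. Its input is $X_2=(\bar X,\bar S)\in\mathcal U\times\mathcal S^a$, and its output and constraint are
$$Y^b=\bar X+\Theta_{\bar S},\qquad \frac1n\sum_iE\,g(\bar S_i)\ge H(U|S^a).$$
This is a cost constraint with cost $\max g-g(\bar S)$. Without state information, the component has capacity $C^b=\log|\mathcal U|-H(U|S^a)$. The MAC has state $S=(S^a,\Theta)$ and output $Y=(Y^a,Y^b)$.

**Theorem 1.** For this MAC,
$$C_\ell=C^a_\infty+C^b\quad(1\le\ell\le\infty),\qquad C^{\rm u}_\ell=C^0_\ell=C^a_\ell+C^b\quad(0\le\ell\le\infty).$$

*Remark 1.* The gain from non-unique decoding is exactly $C^a_\infty-C^a_\ell$ for $\ell\ge1$. The scheme that attains it uses neither Gel'fand–Pinsker binning nor Wyner–Ziv binning.

**Proof of Achievability:** Separate codes on the two components give $C^0_\ell\ge C^a_\ell+C^b$. Now let $\ell=1$.

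*Codebook Generation:* For each common message, draw $(\bar x_1,\dots,\bar x_{n-1})$ uniformly from $\mathcal U^{n-1}$.

*Encoding:* At time $i<n$, Encoder 1 reads $U_i=\Theta_{i+1,S^a_i}$ from the next state and sends $x(U_i,S^a_i)$. At time $i+1$, Encoder 2 sends $(\bar x_i,S^a_i)$. The two remaining inputs are zero-cost letters. Both constraints hold.

*Decoding:* We have $Y^b_{i+1}=\bar x_i+U_i$. The triples $(S^a_i,U_i,Y^a_i)$ are i.i.d. with the maximizing law. Hence $\bar x_i\mapsto(Y^a_i,Y^b_{i+1})$ is a memoryless channel, and its mutual information under a uniform input is
$$\log|\mathcal U|-H(U|Y^a)=C^b+C^a_\infty.\qquad∎$$

**Proof of the Converse:** Consider any code, and put $T=(W,\mathbf Y^b)$. Then
$$I(W;\mathbf Y)\le I(W;\mathbf Y^b)+I(T;\mathbf Y^a)
=\big[H(\mathbf Y^b)-H(\mathbf Y^b|W,\mathbf S^a)\big]+\big[I(T;\mathbf Y^a)-I(T;\mathbf S^a)\big].$$
The first bracket is at most $nC^b$, because
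$$H(\mathbf Y^b|W,\mathbf S^a)\ge\sum_iH(Y_i^b|W,\mathbf S^a,\Theta^{i-1})=\sum_iE\,g(\bar S_i).$$
The second bracket is at most $nC^a_\infty$ by the Gel'fand–Pinsker converse, with auxiliary variables $(T,(Y^a)^{i-1},(S^a)_{i+1}^n)$. Fano's inequality gives $C_\ell\le C^a_\infty+C^b$.

Now assume unique decoding, so that $H(\mathbf X_2|\mathbf Y)=o(n)$. Since $\bar S_i$ is independent of $\Theta_i$,
$$H(\boldsymbol\Theta|\mathbf Y^b,\mathbf X_2)\le\sum_iH(\Theta_i|\bar S_i,\Theta_{i,\bar S_i})\le nH(\Theta)-nH(U|S^a).$$
Therefore
$$H(\mathbf Y|W)+o(n)\ge H(\mathbf Y^a,\boldsymbol\Theta|W)-H(\boldsymbol\Theta|\mathbf Y^b,\mathbf X_2)\ge H(\mathbf Y^a|W,\boldsymbol\Theta)+nH(U|S^a).$$
It follows that
$$I(W;\mathbf Y)\le nC^b+I(W,\boldsymbol\Theta;\mathbf Y^a)+o(n).$$
The pair $(W,\boldsymbol\Theta)$ is independent of $\mathbf S^a$ and selects a strategy with look-ahead $\ell$ for the first component. Coding over strategies shows that $I(W,\boldsymbol\Theta;\mathbf Y^a)\le nC^a_\ell$. ∎

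### B. Unique Decoding Can Be Strictly Suboptimal

Fix $0<p<1/2$, and consider the following MAC on $\{0,1\}^d$:
$$Y^a=X_1\oplus S^a,\qquad Y^b=X_2\oplus S^b.$$
Here $S^a$ is uniform, $S^b$ has i.i.d. Bernoulli$(p)$ entries, and $X_1$ has average weight at most $dp$.

This is the construction above with $C^a_\infty=d\,h_2(p)$, where $h_2$ is the binary entropy, and with $U=S^a\oplus X_1$ and $\Theta_s=s\oplus S^b$. Only $X_2=\bar X\oplus\bar S$ matters, and $g$ is constant. The scheme becomes $X_{1,i}=S^b_{i+1}$ and $X_{2,i+1}=\bar x_i\oplus S^a_i$. The decoder obtains $\bar x_i=Y^a_i\oplus Y^b_{i+1}$ without error.

Define
$$\gamma_k=\min_{\emptyset\ne A\subseteq\{0,1\}^k}D\big(\mathrm{Unif}(A)\,\|\,\mathrm{Bern}(p)^k\big)>0.$$

**Corollary 1.** For this MAC, $C_\ell=d\log2$ for all $\ell\ge1$. For every finite $\ell$ and every $k\ge1$,
$$C^{\rm u}_\ell\le d\log2-\frac{\gamma_{dk}}{k+\ell}.\tag{2}$$
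Moreover,
$$\gamma_k\ge\tfrac12\log k-O(\log\log k).\tag{3}$$

*Remark 2.* Under unique decoding, no finite look-ahead attains the capacity. For $d=1$ and $p=1/5$ we have $\gamma_1=\log(5/4)$, so $C_1$ is one bit while $C^{\rm u}_1<0.84$ bit. By (3), the gap at any fixed $\ell\ge1$ is unbounded in $d$.

**Proof:** By Theorem 1, it suffices to bound $C^a_\ell$. Take a single-user code, and let $R$ be the law of $\mathbf Y^a$ plus i.i.d. Bernoulli$(p)$ noise. Put $\Delta=D(P_{\mathbf S^a|\mathbf Y^a,W}\|R)$. The weight constraint gives
$$H(\mathbf S^a|\mathbf Y^a,W)\le nd\,h_2(p)-\Delta.$$
Since $\mathbf Y^a$ is a function of $(W,\mathbf S^a)$,
$$I(W;\mathbf Y^a)\le nd\log2-I(\mathbf S^a;\mathbf Y^a|W)\le nd\,h_2(p)-\Delta.$$

Apply (1). In the $j$th term, drop the outputs outside $J_j$ from the conditioning; by convexity this cannot increase the divergence. Given $(W,F_j,Y^a_{J_j})$, the state on $J_j$ is uniform on a set. Thus $\Delta\ge m\gamma_{dk}$, which proves (2).

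For (3), the log-likelihood ratio on $A$ is an affine function $\Xi$ of the Hamming weight, with slope $\log\frac{1-p}p$. Binomial probabilities are $O(k^{-1/2})$, so Lemma 1 gives
$$\gamma_k\ge\tfrac12\log k-2\log(2+\gamma_k)-O(1).\qquad∎$$

## IV. Memoryless Gaussian Case

### A. Sum Capacity With Large Look-Ahead

Let $Y=X_1+X_2+S+Z$, where $S\sim\mathcal N(0,Q)$ and $Z\sim\mathcal N(0,N)$ are independent and $Q,N>0$. The power constraints are $P_1$ and $P_2$. Put $M=P_1+N$, and assume
$$P_2>0,\qquad P:=P_1-\frac{M^2P_2}{Q(Q+P_2)}>0.\tag{4}$$
For fixed positive powers, this holds whenever $Q$ is large enough. In this regime the noncausal sum capacity [5], [2] is
$$C_\infty=\frac12\log\Big(1+\frac{P_1}N\Big)+\frac12\log\Big(1+\frac{P_2}Q\Big).$$
The proofs below also recover this formula. Implied constants depend only on $(P_1,P_2,Q,N)$.

**Theorem 2.** Under (4), as $\ell\to\infty$:

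(a) $0\le C_\infty-C_\ell=O(1/\ell)$.

(b) Both $C_\infty-C^{\rm u}_\ell$ and $C_\infty-C^0_\ell$ equal
$$\frac{\log\ell}{2\ell}+O\Big(\frac{\log\log\ell}{\ell}\Big).$$

In particular, $C_\ell>C^{\rm u}_\ell\ge C^0_\ell$ for every sufficiently large finite $\ell$.

*Remark 3.* Quantizing $k$ states to the nearest codeword loses $\frac12\log k$ nats. Sampling from the $e^{\sqrt k}$ nearest codewords removes this loss, but spends up to $\sqrt k$ nats of randomness. We let the next $k$ states make the choice gradually, while Encoder 2 transmits the current mean of a weak signal attached to the candidates. All but $O(1)$ of the spent nats come back as rate.

*Remark 4.* We do not prove a lower bound matching (a). The scheme for (a) carries only a common message, and we make no claim that the logarithm can be removed when $R_1>0$.

### B. Delayed States Remove the Logarithm

We write $\varphi_v$ for the density of a vector of i.i.d. $\mathcal N(0,v)$ entries. For vectors in $\mathbb R^k$, put $\langle xy\rangle=\frac1kE[x\cdot y]$.

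**1) Reduction.** Define
$$\eta=\frac M{Q+P_2},\quad\zeta=\frac{\eta P_2}Q,\quad q=(1-\zeta)\sqrt Q,\quad P_0=(1+\eta)^2P_2,\quad\sigma^2=q^2+P+N.$$
Direct substitution gives
$$\eta^2P_2+\zeta^2Q=P_1-P,\qquad P+N=(1-\zeta)M,\qquad\sigma^2=(1-\zeta)(1+\eta)Q.$$
Hence $q>0$ and
$$C_\infty=\frac12\log\frac{P_0+\sigma^2}{\sigma^2}+\frac12\log\frac{P+N}N.\tag{5}$$

Let $G=S/\sqrt Q$. The encoders will send $X_2=V/(1+\eta)$ and $X_1=X+\eta X_2-\zeta S$, so that
$$Y=V+qG+X+Z.$$
The power constraints hold if, in each block,
$$\langle V^2\rangle=P_0,\qquad\langle X^2\rangle=P,\qquad\langle VG\rangle=\langle XG\rangle=\langle XV\rangle=0.\tag{6}$$

**2) Lists.** Take a Poisson process in $\mathbb R^k$ whose intensity $\lambda$ is the reciprocal of the volume of a ball of radius $\rho\sqrt k$. Given a center independent of the process, let $x(1),\dots,x(L)$ be the offsets of the $L$ nearest points from that center. By stationarity, these offsets are independent of the center. Give them probabilities $\mu(m)\propto\varphi_{\rho^2}(x(m))$. The law of $\mu$ does not depend on $\rho$.

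**Lemma 2.** Let $k\ge4$ and $1\le L\le e^{\sqrt k}$. Suppose that $K\sim\mu$ given the list, and let $\tilde P=\langle x(K)^2\rangle$. Then
$$\log\lambda+\frac k2\log(2\pi e\tilde P)\le EH(\mu)+\frac12\log k-\log\log(L+1)+O(1).$$

*Proof.* We have $\frac k2\log(2\pi e\tilde P)\le-E\log\varphi_{\rho^2}(x(K))$, and
$$H(\mu)+\sum_m\mu(m)\log\varphi_{\rho^2}(x(m))=\log\sum_m\varphi_{\rho^2}(x(m)).$$
It therefore suffices to bound $E\log\sum_m\varphi_{\rho^2}(x(m))/\lambda$ from below.

The squared distances are $|x(m)|^2=\rho^2k\tau_m^{2/k}$, where $\tau_m$ is the $m$th arrival time of a unit-rate Poisson process. Thus
$$\frac{\varphi_{\rho^2}(x(m))}\lambda=\frac{(k/2)^{k/2}e^{-k/2}}{\Gamma(k/2+1)}\exp\Big(-\frac k2(\tau_m^{2/k}-1)\Big).$$
By Stirling's formula, the prefactor is at least a constant times $k^{-1/2}$. Since $\log m\le\sqrt k$,
$$\frac k2\big(E\tau_m^{2/k}-1\big)\le\frac k2(m^{2/k}-1)\le\log m+2.$$
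The function $z\mapsto\log\sum_me^{z_m}$ is convex and increasing, and $\sum_{m\le L}1/m\ge\log(L+1)$. Jensen's inequality finishes the proof. ∎

**3) Steering a list.** Put $L=\lfloor e^{\sqrt k}\rfloor$ and $\varepsilon=8/\sqrt k$. Mark every Poisson point with an independent uniform vector $t\in\{\pm\sqrt\varepsilon\}^k$.

Let $\psi(g)$ be the multiple of $g\,\mathbf 1\{|g|\le\log k\}$ for which $E[G\psi(G)]=1$. Then $1\le E\psi^2\le1+O(1/k)$ and $E\psi^4=O(1)$. For large $k$ we also have $2\sqrt\varepsilon\,|\psi|\le1$.

Given a marked list and a fresh block $G_1,\dots,G_k$, start from $\mu_0=\mu$ and compute
$$\hat t_i=\sum_m\mu_{i-1}(m)t_i(m),\qquad\mu_i(m)=\mu_{i-1}(m)\big[1+(t_i(m)-\hat t_i)\psi(G_i)\big].$$
Each $\mu_i$ is a probability vector. Finally, draw $K$ from $\mu_k$ and put $e=t(K)-\hat t$.

Given the list, $(K,G)$ has density
$$\mu(K)\prod_i[1+e_i\psi(G_i)]\varphi_1(G_i).$$
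Consequently $K\sim\mu$, and $\mu_i$ is the posterior of $K$ given $G^i$. Given $(K,G^{i-1})$, the density of $G_i$ is $(1+e_i\psi)\varphi_1$. With $\delta=\langle e^2\rangle$, these facts give
$$\langle eG\rangle=\delta,\qquad\langle e\hat t\rangle=\langle G\hat t\rangle=0,\qquad\langle\hat t^2\rangle=\varepsilon-\delta.\tag{7}$$
The number $\delta\le\varepsilon$ depends only on $k$.

**Lemma 3.** $EH(\mu)\le k\delta/2+O(1)$.

*Proof.* For a symmetric random variable $\xi$ with $|\xi|\le1$, the power series gives
$$E[(1+\xi)\log(1+\xi)]\le E[\xi^2/2+\xi^4/5].$$
Computing the mutual information between $K$ and $G$, given the list, in two ways yields
$$EH(\mu)-EH(\mu_k)=\sum_iE\,D\big((1+e_i\psi)\varphi_1\|\varphi_1\big)\le\frac{k\delta}2E\psi^2+O(k\varepsilon^2)=\frac{k\delta}2+O(1).$$

It remains to bound $EH(\mu_k)$. Fix $m\ne m'$, and let $w,w'\in[0,2]$ be their update factors at step $i$. Averaging over $G_i$,
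$$E\sqrt{ww'}=1-\tfrac12E(\sqrt w-\sqrt{w'})^2\le1-\tfrac1{16}(t_i(m)-t_i(m'))^2.$$
The marks at coordinate $i$ are independent of $\mu_{i-1}$. Averaging over them turns the bound into $1-\varepsilon/8$. Using $\log(1+x)\le\sqrt x$, we obtain
$$EH(\mu_k)\le E\sum_{m\ne m'}\sqrt{\mu_k(m)\mu_k(m')}\le L(1-\varepsilon/8)^k\le1.\qquad∎$$

**Proof of Achievability:** For part (a), take $k=\lfloor(\ell+1)/2\rfloor$ with $L$ and $\varepsilon$ as above. For the lower bound on $C^0_\ell$, use the same construction with $k=\ell+1$, $L=1$ and $\varepsilon=\delta=0$. In that case Lemma 3 is trivial. Set
$$a=\frac{P+N}q,\qquad\tilde q=q-a\delta,\qquad b=a+\tilde q,$$
$$\tilde P=P-a^2\delta(1-\delta),\qquad\tilde P_0=P_0-b^2(\varepsilon-\delta),\qquad\alpha=\frac{\tilde P}{\tilde P+N}.$$
For large $k$, both $\tilde P$ and $\tilde P_0$ are positive. Choose $\rho$ so that $\langle x(K)^2\rangle=\tilde P$.

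*Codebook Generation:* A strategy $\Omega$ covers $B=k$ blocks of length $k$. It consists of the following independent objects:

- marked Poisson processes $\Pi_0,\dots,\Pi_B$;
- vectors $V_1^\circ,\dots,V_B^\circ$ with density $\varphi_{\tilde P_0}$;
- uniform variables for drawing the indices $K_0,\dots,K_B$.

*Encoding:* List $0$ is taken from $\Pi_0$ around the origin. For $j=1,\dots,B$, the state block $G[j]$ steers list $j-1$, producing $\hat t[j]$, $K_{j-1}$ and $e[j]$. List $j$ is then taken from $\Pi_j$ around the center
$$c_j=\alpha\tilde q\,(G[j]-e[j]).$$
The last index $K_B$ is drawn directly from the weights of list $B$. Let $x[j]$ be the offset of point $K_j$ in list $j$. In block $j$, the encoders use
$$V[j]=V^\circ_j+b\,\hat t[j],\qquad X[j]=x[j]+a\,(e[j]-\delta G[j]).$$

The signal $V$ depends strictly causally on the states. The signal $X[j]$ depends on the states up to the end of block $j+1$, so look-ahead $2k-1$ suffices. When $L=1$, the signal $V$ does not depend on the states, and look-ahead $k-1$ suffices.

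The vector $x[j]$ has mean zero and is independent of $(V_j^\circ,G[j],e[j],\hat t[j])$. Hence (7) implies (6).

Put $A[j]=V^\circ_j+b\,t(K_{j-1})$. Then
$$Y[j]=A[j]+\tilde q\,(G[j]-e[j])+x[j]+Z[j].\tag{8}$$
By (7), $A$ is uncorrelated with $Y-A$, and $\langle A^2\rangle=P_0+b^2\delta$. Since $\langle Y^2\rangle=P_0+\sigma^2$,
$$\tilde\sigma^2:=\langle(Y-A)^2\rangle=\sigma^2-b^2\delta.$$

*Decoding:* We use the bound $I(\Omega;Y^{Bk})\ge E\log\Phi(\Omega,Y^{Bk})$. It holds for every $\Phi\ge0$ with $E_\Omega\Phi(\Omega,y)\le1$ for all $y$.

Let $s=b^2\varepsilon/\tilde P_0$ and $\chi=e^{-s/2}(1-s)^{-1/2}=e^{O(1/k)}$. Since $\cosh z\le e^{z^2/2}$, the density of $V_j^\circ+bt$, for a uniform mark $t$, is at most $\chi^k\varphi_{\tilde P_0/(1-s)}$. Therefore
$$f(A,y)=\frac{\varphi_{\tilde\sigma^2}(y-A)}{\chi^k\,\varphi_{\tilde\sigma^2+\tilde P_0/(1-s)}(y)}$$
has mean at most one under that density, for every $y$. Define
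$$\Phi=\frac1L\sum_{u_0\in\text{list }0}\ \sum_{u_1\in\Pi_1}\cdots\sum_{u_B\in\Pi_B}\ \prod_{j=1}^Bf(A_j,y_j)\,\frac{\varphi_{\alpha N}\big(u_j-\alpha(y_j-A_j)\big)}\lambda,$$
where $A_j=V_j^\circ+b\,t(u_{j-1})$. The expected sum of a function over a Poisson process is $\lambda$ times its integral. Averaging backwards from $j=B$ thus gives $E_\Omega\Phi\le1$.

Keep only the term of the selected points, for which $u_j=c_j+x[j]$. By (8),
$$u_j-\alpha(Y[j]-A[j])=(1-\alpha)x[j]-\alpha Z[j],$$
which has second moment $\alpha N$ per symbol. Each block therefore contributes at least
$$\frac k2\log\frac{P_0+\sigma^2}{\tilde\sigma^2}-\log\lambda-\frac k2\log(2\pi e\alpha N)-O(1).$$
By Lemmas 2 and 3, this is at least
$$\frac k2\Big[\log\frac{P_0+\sigma^2}{\tilde\sigma^2}+\log\frac{\tilde P+N}N-\delta\Big]-\frac12\log k+\log\log(L+1)-O(1).\tag{9}$$

Now $b=\sigma^2/q+O(\delta)$ and $\delta^2=O(1/k)$. By (5), the bracket in (9) equals
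$$2C_\infty+\delta\Big(\frac{\sigma^2}{q^2}-\frac{P+N}{q^2}-1\Big)+O(1/k)=2C_\infty+O(1/k).$$
The term of order $\delta$ cancels exactly, because $\sigma^2=q^2+P+N$.

The factor $1/L$ costs at most $\sqrt k$ nats over $k^2$ symbols. For $L=\lfloor e^{\sqrt k}\rfloor$, we have $\log\log(L+1)\ge\frac12\log k$. Coding over strategies now gives
$$C_\ell\ge C_\infty-O(1/\ell),\qquad C^0_\ell\ge C_\infty-\frac{\log\ell}{2\ell}-O(1/\ell).\qquad∎$$

*Remark 5.* The gain does not come from giving Encoder 2 a continuum of codewords. Round $\hat t$ to multiples of $1/k$, and let Encoder 1 supply the rounding error. The output is unchanged, and the powers change by $O(1/k)$, which a silent fraction $O(1/k)$ of the time absorbs. Then $\mathbf X_2$ takes $e^{O(n)}$ values, and (a) still holds.

### C. Unique Decoding Restores the Logarithm

**Proof of the Converse:** In this proof all variables are sequences, and we drop the boldface.

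*Step (a): The rate loss is a divergence.* Put $\hat S=S+X_2$. Given $W$, the map $S\mapsto\hat S$ is a triangular shift, so it is invertible and preserves volume. Hence $h(\hat S|W)=h(S)$. Also, $E|\hat S|^2\le n(Q+P_2)$.

Let $R$ be the law under which $\hat S$ and $Y-\hat S$ are independent, with densities $\varphi_{Q+P_2}$ and $\varphi_M$. The chain rule and the power constraints give
$$I(W;Y)+D(P_{\hat S|Y,W}\|R_{\hat S|Y})\le D(P_{\hat S,Y|W}\|R)\le nC_\infty.\tag{10}$$
This proves $C_\ell\le C_\infty$.

From now on assume unique decoding, and put $O=(W,X_2)$. Adding $X_2$ to the conditioning in the left-hand divergence of (10) increases it by at most $H(X_2|Y)=o(n)$.

*Step (b): A family of auxiliary channels.* Define
$$U=\frac{X_1}M+\frac{P_1}{M^2}\hat S,\qquad\omega=\frac1{Q+P_2}+\frac{P_1}{M^2},\qquad r_0=\frac M{\sqrt N}.$$
For $r>0$, let
$$Y_r=\hat S/r+rU+\bar Z,$$
where $\bar Z$ is standard Gaussian and independent of $(W,S)$. Let $R_r(\cdot|y)$ be the Gaussian law with density proportional to
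$$\exp\big(-\omega|s|^2/2-|y-s/r|^2/2\big).$$
Its mean is $v_ry/r$, and its variance per coordinate is $v_r=(\omega+r^{-2})^{-1}$. Put
$$\Delta(r)=D(P_{\hat S|Y_r,O}\|R_r),\qquad\mathsf e(r)=E\big|U-E[U|Y_r,O]\big|^2.$$
At $r=r_0$, we can identify $Y_r$ with $Y/\sqrt N$ and $R_r$ with $R_{\hat S|Y}$. Thus
$$n(R_c+R_1)\le nC_\infty-\Delta(r_0)+o(n).\tag{11}$$

We claim that $\Delta'(r)\ge r\,\mathsf e(r)$. Since $\hat S-v_rY_r/r=v_r(\omega\hat S-U-\bar Z/r)$,
$$\Delta(r)=I(\hat S;Y_r|O)-h(\hat S|O)+\frac n2\log(2\pi v_r)+\frac{v_r}2\Big(E|\omega\hat S-U|^2+\frac n{r^2}\Big).$$
Here $h(\hat S|O)=h(S)-H(X_2|W)$ is finite. The last two terms have total derivative $r^{-3}E|\hat S-v_rY_r/r|^2$.

For the first term we use the formula of Palomar and Verdú [20]. For a square-integrable real vector $\xi$, it states that $\nabla_{\mathsf H}I(\xi;\mathsf H\xi+\bar Z)=\mathsf H\mathsf E$, where $\mathsf E$ is the error covariance of the conditional mean of $\xi$. Apply it for each of the finitely many values of $O$, with $\xi=(\hat S,U)$ and $\mathsf H=[r^{-1}\mathsf I,\ r\mathsf I]$. The cross terms cancel, leaving
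$$\frac d{dr}I(\hat S;Y_r|O)=r\,\mathsf e(r)-r^{-3}E\big|\hat S-E[\hat S|Y_r,O]\big|^2.$$
The conditional mean minimizes the squared error, so the claim follows.

Set $\beta(r)=\Delta(r)+r^2\mathsf e(r)/2$. The claim says that $(r^2\Delta)'\ge2r\beta$. Integrating over $[r_0/\log\ell,\,r_0]$, we find an $r$ in this interval with
$$\Delta(r_0)\ge\big(1-(\log\ell)^{-2}\big)\,\beta(r).\tag{12}$$
Fix this $r$, and write $\beta=\beta(r)$.

*Step (c): A second observation.* Let $Y_r'$ be a copy of $Y_r$ with independent noise. Put
$$\hat u=E[U|Y_r,O],\qquad\hat u'=E[U|Y_r',O].$$
Given $(O,Y_r)$, compare the law of $(\hat S,Y_r')$ with
$$R_r(ds|Y_r)\,\varphi_1(y'-s/r-r\hat u)\,dy'.$$
The divergence is exactly $\beta$. Under this reference law, $\hat S$ given $Y'_r$ has a product Gaussian law $R'$ with variance $v=(\omega+2/r^2)^{-1}$. The chain rule gives $D(P_{\hat S|O,Y_r,Y'_r}\|R')\le\beta$.

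Use windows with $k=\lceil\ell/\log\ell\rceil$. Given $O$, the sequences $S$ and $\hat S$ determine each other coordinate by coordinate. So (1) yields
$$\sum_jD(P_{\hat S_{J_j}|O,Y_r,Y_r',F_j}\|R'_{J_j})\le\beta.\tag{13}$$

*Step (d): Each core has a concentrated quadratic statistic.* Fix a core $J=J_j$, and let $\mathcal H_j=(W,F_j,X_{2,J},Y_{r,J})$. Let $\Lambda_j$ be the log-likelihood ratio of $P_{\hat S_J|\mathcal H_j}$ to $R_r(\cdot|Y_{r,J})$, evaluated at the true $\hat S_J$. Since $\mathcal H_j$ is a function of $(O,Y_r,F_j)$, convexity and (1) give $\sum_jE\Lambda_j\le\Delta(r)$.

Given $(W,F_j)$, both $X_{2,J}$ and $U_J$ are functions of $S_J$. Conditioning also on $X_{2,J}$ restricts $S_J$ to a set. On the corresponding set, $\hat S_J$ has density proportional to $\exp(-|s-X_{2,J}|^2/2Q)$. Bayes' rule therefore gives
$$\Lambda_j=\frac\kappa2|\hat S_J|^2+\frac{X_{2,J}\cdot\hat S_J}Q+rU_J\cdot\Big(Y_{r,J}-\frac{\hat S_J}r\Big)-\frac{r^2}2|U_J|^2+b_j,$$
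where $b_j$ is a function of $\mathcal H_j$ and
$$\kappa=\omega-1/Q=P/M^2>0.$$

Let $\Xi_j$ be the same expression with $U_J$ replaced by $\hat u'_J$. With $d_j=U_J-\hat u'_J$,
$$\Xi_j=\Lambda_j-r\,d_j\cdot\bar Z_J-r^2|d_j|^2/2.$$
The vector $d_j$ is independent of $\bar Z$, which is why we introduced the second observation. Hence
$$E|r\,d_j\cdot\bar Z_J|\le\tfrac12+\tfrac12r^2E|d_j|^2.$$
With Lemma 1(a), this gives
$$\sum_jE|\Xi_j|\le\Delta(r)+r^2\mathsf e(r)+2m\le2\beta+2m.\tag{14}$$

*Step (e): The statistic is spread out under the reference law.* Given $(O,Y_r,Y_r',F_j)$, the statistic $\Xi_j$ equals $\kappa|\hat S_J|^2/2$ plus an affine function of $\hat S_J$. Under $R'$, it is therefore a constant plus $\kappa v/2$ times a noncentral $\chi^2$ variable with $k$ degrees of freedom.

Such a variable has density $O(k^{-1/2})$, uniformly in the noncentrality, because it contains an independent central $\chi^2_{k-1}$ summand. Also, $1/v=O((\log\ell)^2)$. Lemma 1(b) thus applies with
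$$\log\theta=\tfrac12\log\ell-O(\log\log\ell).$$
Average over the conditioning and over $j$. By (13), (14) and the concavity of the logarithm,
$$\frac\beta m\ge\frac12\log\ell-O(\log\log\ell)-2\log\Big(3+\frac{2\beta}m\Big).$$
Hence $\beta/m\ge\frac12\log\ell-O(\log\log\ell)$.

Substitute this into (12) and (11), and let $n\to\infty$, so that $m/n\to1/(k+\ell)$. We obtain
$$C^{\rm u}_\ell\le C_\infty-\frac{\log\ell}{2\ell}+O\Big(\frac{\log\log\ell}\ell\Big).$$
Since $C^0_\ell\le C^{\rm u}_\ell$, the proof of Theorem 2 is complete. ∎
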